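# $L_1$ Regularization for Sparse BEKK(1,1) Models in Exponentially High Dimensions: Support Recovery and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The existing sparsity theorem for $L_1$-regularized BEKK models with a GARCH term requires the number of assets $n$ to be of smaller order than $T^{2/9}$, where $T$ is the sample size. We construct a polynomial-time $L_1$-regularized estimator for BEKK(1,1) models whose ARCH and GARCH matrices have at most $s$ nonzero entries per row. The model is assumed to satisfy stability and identification conditions uniformly in $n$. The innovations are assumed to have eight conditional moments and a small-ball property. Once $T\ge\kappa s^{\kappa}\log n$, where $\kappa$ depends on the constants in these conditions, every row of both matrices is estimated with Euclidean error of order $\sqrt{s\log n/T}$. Thresholding then recovers the support if the nonzero entries exceed a multiple of this rate. For bounded $s$, the dimension may thus grow exponentially in $T$. No irrepresentable or mixing condition is used, and the returns may have infinite fourth moments. A matching lower bound holds for $2\le s\le\sqrt n$.

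**Keywords:** multivariate GARCH; spillover; support recovery; minimax rate; orthogonal score

## 1. Introduction

Identifying which assets transmit volatility to which others is a central problem in financial econometrics. In the BEKK model, these spillovers are the nonzero entries of an ARCH matrix $A$ and a GARCH matrix $B$. A portfolio often contains more assets than there are observations, so a theory of sparse BEKK models should cover the case $n>T$. The main obstacle is that $B$ multiplies the lagged conditional covariance matrix, which is unobserved and depends on all the unknown parameters. A second obstacle is that returns have heavy tails even when the innovations are Gaussian.

Yao et al. (2024) studied the $L_1$-penalized quasi-maximum likelihood (PQML) estimator for Gaussian innovations. Under an irrepresentable condition, their Theorem 1 gives a local maximizer with no false positives and entrywise error $O_p(T^{-\gamma_0}\log T)$. The number of nonzero parameters must be $q=O(T^{\delta_0})$, with

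$$\delta_0<\gamma_0,\qquad \delta_0+\gamma_0<\tfrac12-\tfrac{\delta_0}{4}.$$

These inequalities force $\delta_0<2/9$. A nonsingular intercept forces $q\ge n$, so the theorem applies only when $n=o(T^{2/9})$. For $q\asymp T^{\delta_0}$, its rate is slower than $q^{5/4}/\sqrt T$. Its proof also uses sixteen moments of the returns, which stationarity does not provide.

In this paper, we obtain sparsity and a rate of convergence in the high-dimensional regime. We work with BEKK(1,1) models under Conditions 1–3 below, which concern only the coefficient matrices and the innovations. If each row of $A$ and $B$ has at most $s$ nonzero entries and $T\ge\kappa s^\kappa\log n$, our estimator has row-wise error of order $\sqrt{s\log n/T}$. The total number of nonzero parameters plays no role. We also show that this rate is minimax optimal for $2\le s\le\sqrt n$, and that order $\log n$ observations are necessary for support recovery.

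The estimator is not the PQML estimator. It minimizes an $L_1$ norm subject to quasi-score constraints and is computed by linear programming. The exponent $\kappa$ is large, so $s$ may grow only as a small power of $T/\log n$. For these reasons, and because the conditions differ, our theorem does not literally contain that of Yao et al. (2024).

The construction draws on several known ideas. Approximating a latent state by a long autoregression goes back to Hannan and Rissanen (1982) and was used for sparse VARMA models by Wilms et al. (2023). We fit that autoregression by the exponentiated gradient method of Kivinen and Warmuth (1997). The final estimator is a Dantzig selector (Candès and Tao 2007) based on a score that is orthogonal in the sense of Robinson (1988) and Chernozhukov et al. (2018). Heavy tails are handled by self-weighting (Ling 2007), truncation (Fan et al. 2021) and a drift argument (Meyn and Tweedie 2009). The curvature bound combines martingale small-ball estimates (Simchowitz et al. 2018) with Maurey's sampling argument, as in Oliveira (2016) and Lecué and Mendelson (2017). What is new is the orthogonal score for the BEKK recursion and its dimension-free analysis.

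Section 2 reviews related work. Section 3 states the conditions and defines the estimator. Section 4 gives the upper and lower bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2. Literature Review

The BEKK model is due to Engle and Kroner (1995), and Comte and Lieberman (2003) developed its likelihood theory in fixed dimension. Dhaene et al. (2022) applied $L_1$-regularized BEKK models to commodity markets. The analysis of Yao et al. (2024) builds on the penalized likelihood theory of Fan and Lv (2011) and Uematsu (2015).

The closest non-asymptotic results omit the GARCH term, which turns the model into a regression on observed variables. Poignard (2018) studied error bounds and support recovery for $\beta$-mixing multivariate ARCH processes. Chen et al. (2025) derived minimax rates for truncated, regularized least squares in row-sparse BEKK-ARCH models. They assume more than four moments of the returns and a sample size exceeding the number of assets.

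Other recent work keeps the GARCH term but changes the setting. Gong and Jiang (2026) impose Kronecker structure and derive likelihood asymptotics for a recursion of fixed dimension. Song (2026) recovers sparse spillover networks with the help of high-frequency data. We know of no earlier published result that recovers a sparse, otherwise unstructured BEKK matrix $B$ from returns alone when $n$ exceeds $T$.

## 3. The MGARCH–BEKK Representation with $L_1$ Regularization

For a vector, $\|x\|$, $\|x\|_1$ and $\|x\|_\infty$ are the usual norms, and $e_i$ is the $i$th coordinate vector. For a matrix, $\|X\|$ and $\|X\|_F$ are the spectral and Frobenius norms. The largest absolute row and column sums are $\|X\|_\infty$ and $\|X\|_1$, and the largest Euclidean norm of a row is $\|X\|_{2,\infty}$. The maximum and the sum of the absolute entries are $|X|_\infty$ and $|X|_1$, and $\langle X,Y\rangle=\operatorname{tr}(X'Y)$.

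Entrywise truncation to $[-M,M]$ is written $[x]_M$. The notations $\lesssim$ and $O(\cdot)$ hide constants that depend only on the numbers $K\ge2$ and $\rho\in(0,1)$ in the conditions. The letter $c$ denotes a sufficiently small positive constant of the same kind.

### 3.1. The MGARCH–BEKK Representation

Let $(r_t)_{t\in\mathbb Z}$ be $n$-dimensional returns adapted to a filtration $(\mathcal F_t)$, with $n\ge3$ and $\sup_tE\|r_t\|^2<\infty$. Write $E_t$ and $P_t$ for conditioning on $\mathcal F_t$. The model is

$$r_t=\Sigma_t^{1/2}\epsilon_t,\qquad \Sigma_t=\Omega+Ar_{t-1}r_{t-1}'A'+B\Sigma_{t-1}B',\qquad \Omega=C'C. \tag{1}$$

Here $\Sigma_t$ is $\mathcal F_{t-1}$-measurable, its square root is symmetric, and $E_{t-1}\epsilon_t\epsilon_t'=I$. The matrix $C$ is triangular with positive diagonal. Put $\mathcal T(X)=AXA'+BXB'$.

**Condition 1 (Stationarity).** *We have $\|\mathcal T^k(I)\|\le K\rho^k$ for all $k\ge0$, and $K^{-1}I\preceq\Omega\preceq KI$.*

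**Condition 2 (Sparsity and identification).**

(i) *Each row of $A$ and of $B$ has at most $s$ nonzero entries.*

(ii) *$\|A\|_\infty\le K$, and $\|B^k\|_\infty\le K\rho^k$ for all $k\ge0$.*

(iii) *$A$ is invertible with $\|A^{-1}\|\le K$, and $A_{11},B_{11}\ge1/K$.*

**Condition 3 (Innovations).** *Almost surely, for every unit vector $v$, every real $x$ and every symmetric matrix $P$,*

$$E_{t-1}(v'\epsilon_t)^8\le K,\qquad P_{t-1}\Big(|x+\epsilon_t'P\epsilon_t|\ge K^{-1}\big(|x+\operatorname{tr}P|+\|P\|_F\big)\Big)\ge K^{-1}.$$

Condition 1 is a uniform version of the usual requirement that $A\otimes A+B\otimes B$ have spectral radius below one. Any single model with this property, with $A$ invertible and $A_{11},B_{11}>0$, satisfies Conditions 1 and 2 for some $K$, $\rho$ and $s$. The restriction is that $K$ and $\rho$ stay fixed as $n$ grows.

Condition 3 holds, uniformly in $n$, for i.i.d. innovations with independent centered coordinates whose eighth moments are bounded and for which $\operatorname{Var}(\epsilon_{i,t}^2)$ is bounded below. This includes the Gaussian case. Indeed, by the variance formula and the inequality of Whittle (1960), the $L^2$ and $L^4$ norms of $x+\epsilon_t'P\epsilon_t$ are both of order $|x+\operatorname{tr}P|+\|P\|_F$. The Paley–Zygmund inequality then applies.

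The conditions allow infinite fourth moments of the returns. An example is the Gaussian model with $A=aI$, $B=bI$ and $a^2+b^2<1<3a^4+2a^2b^2+b^4$ (Bollerslev 1986).

The last condition is needed only to estimate $C$ in addition to $\Omega$.

**Condition 4 (Intercept factor).** *Each row and column of $C$ has at most $s$ nonzero entries, and $\|C\|_1,\|C^{-1}\|_1,\|C^{-1}\|_\infty\le K$.*

Iterating (1) gives

$$\Sigma_t=\Gamma+\sum_{k\ge1}\Phi_kr_{t-k}r_{t-k}'\Phi_k',\qquad \Phi_k=B^{k-1}A,\qquad \Gamma=\sum_{k\ge0}B^k\Omega(B')^k. \tag{2}$$

Both $\Phi_k\Phi_k'$ and $B^k(B')^k$ are bounded above by $\mathcal T^k(I)$, and $E\Sigma_t=\sum_k\mathcal T^k(\Omega)$. Hence $\|\Phi_k\|^2\lesssim\rho^k$ and $\|\Gamma\|+\|E\Sigma_t\|\lesssim1$.

### 3.2. Quasi-Score Function

Let $h_t(v)=v'\Sigma_tv$. For a portfolio $u$, put $\omega=u'\Omega u$, $a=A'u$, $b=B'u$ and $\beta=(\omega,a,b)$. Then

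$$h_{t+1}(u)=\omega+(a'r_t)^2+b'\Sigma_tb. \tag{3}$$

Suppose that a preliminary value $\tilde\beta=(\tilde\omega,\tilde a,\tilde b)$ and a symmetric approximation $\tilde\Sigma_t$ of $\Sigma_t$ are available at time $t-1$. Define

$$
\begin{aligned}
f_t&=(u'r_{t+1})^2-\tilde\omega-(\tilde a'r_t)^2-\tilde b'\tilde\Sigma_t\tilde b, &\quad g_t&=\big(1,\ 2(\tilde a'r_t)r_t,\ 2\tilde\Sigma_t\tilde b\big),\\
f_t^\circ&=(\tilde b'r_t)^2-\tilde b'\tilde\Sigma_t\tilde b, &\quad g_t^\circ&=\big(1,\ 2\tilde\Sigma_t\tilde a,\ 2\tilde\Sigma_t\tilde b\big),
\end{aligned}
$$

where $g_t$ and $g_t^\circ$ are stacked vectors in $\mathbb R^{2n+1}$. The quasi-score is

$$S_t=g_tf_t-g_t^\circ f_t^\circ. \tag{4}$$

The first term is the least-squares score of (3). The second removes the first-order effect of the error in $\tilde\Sigma_t$, as the following identity shows.

**Proposition 1.** *Let $\Delta=\beta-\tilde\beta=(\Delta_\omega,\Delta_a,\Delta_b)$ and $\Xi_t=\Sigma_t-\tilde\Sigma_t$. Under Condition 3,*

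$$E_{t-1}S_t=E_{t-1}[g_tg_t']\Delta+(\tilde b'\Xi_t\tilde b)\,(0,\ 2\Xi_t\tilde a,\ 0)+E_{t-1}[g_tR_t],$$

*where $R_t=(\Delta_a'r_t)^2+\Delta_b'\Sigma_t\Delta_b+2\Delta_b'\Xi_t\tilde b$.*

### 3.3. The $L_1$-Regularized Estimator

Fix a confidence parameter $\ell\ge\log n$, and set

$$\bar\rho=\frac{1+\rho}2,\qquad \eta=\min\Big\{\frac12,\frac{\log(1/\bar\rho)}{2\log K}\Big\},\qquad p=1+\eta.$$

Let $J$ be the least integer with $(1-\eta/8)^{J-1}\le\eta/8$, and let $N=\lfloor T/(2J+3)\rfloor-1$. We use the blocks

$$I_m=\{m(N+1)+1,\dots,m(N+1)+N\},\qquad 0\le m\le 2J+2.$$

Block $I_0$ only supplies lagged values. The average over the block in use is written $\operatorname{Av}$, and $t_\circ$ is the date preceding that block. The accuracy levels are

$$\delta_*=\sqrt{\ell/N},\qquad \delta_j=\delta_*^{(1-\eta/8)^{J-j}}\quad(1\le j\le J).$$

For the level $\delta$ in use, put $M=\lfloor\delta^{-1/4}\rfloor$ and $\zeta=M^{-\eta/2}$. The constants $R,W,\kappa_0,\kappa_1,\kappa_2$ below depend only on $K$ and $\rho$.

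To fix signs, we use the portfolios $u_i=e_i+K(K+1)e_1$, $1\le i\le n$. The vectors $A'u_i$ and $B'u_i$ have at most $2s$ nonzero entries, bounded $L_1$ norm, and first coordinate at least one. Each $e_i$ is a linear combination of $u_i$ and $u_1$ with bounded coefficients. Estimates of these vectors therefore give estimates of the rows of $A$ and $B$ with errors of the same order.

**Step 1 (Forecasts).** Take $\delta=\delta_*$, and use the $N+1$ dates consisting of $I_1$ and the date after it. Let $z_t$ consist of $1$ and all products $[r_{l,t-k}]_{\sqrt M}[r_{m,t-k}]_{\sqrt M}$ with $l,m\le n$ and $1\le k\le M$. Let $\mathcal V$ be the vertex set of the $L_1$ ball of radius $R$ in the same dimension. For each $v\in\{e_l\pm e_m\}\cup\{u_i\}$, start from uniform probabilities $\pi$ on $\mathcal V$ and compute

$$\hat h_t(v)=\sum_{\vartheta\in\mathcal V}\pi_t(\vartheta)\vartheta'z_t,\qquad 
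\pi_{t+1}(\vartheta)\propto\pi_t(\vartheta)\exp\Big\{-M^{-5}\,\frac{\hat h_t(v)-[(v'r_t)^2]_M}{1+|\hat h_t(v)|}\,\vartheta'z_t\Big\}.$$

Put $\hat\Sigma_{lm,t}=\{\hat h_t(e_l+e_m)-\hat h_t(e_l-e_m)\}/4$.

**Step 2 (Pilot estimates).** On $I_1$, for each $u=u_i$, minimize $|P|_1+|Q|_1$ over real $\nu$ and symmetric $P,Q$, subject to

$$\operatorname{Av}\big|\hat h_{t+1}(u)-\nu-\langle P,[r_tr_t']_M\rangle-\langle Q,\hat\Sigma_t\rangle\big|\le\kappa_0\zeta. \tag{5}$$

Estimate $a$ by $Pe_1/\sqrt{\max(P_{11},1)}$ and $b$ by $Qe_1/\sqrt{\max(Q_{11},1)}$. This gives matrices $\tilde A$ and $\tilde B$.

For $j=1,\dots,J$, carry out the next two steps with $\delta=\delta_j$.

**Step 3 (Intercept, on $I_{2j}$).** Let $\tilde\Phi_k=\tilde B^{k-1}\tilde A$ for $k\le N$, and $\tilde\Phi_k=0$ otherwise. For a portfolio $u$, put $\tilde a=\tilde A'u$, $\tilde b=\tilde B'u$ and

$$\tilde D_t=\sum_{k=1}^N\tilde\Phi_kr_{t-k}r_{t-k}'\tilde\Phi_k',\qquad w_t=\mathbf 1\{\tilde a'\tilde D_t\tilde a+\tilde b'\tilde D_t\tilde b\le W\}. \tag{6}$$

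For $u=e_l\pm e_m$, compute

$$\check\omega(u)=\frac{\operatorname{Av}w_t\big[(u'r_{t+1})^2-(\tilde a'r_t)^2-(\tilde b'r_t)^2\big]_{1/\delta}}{\operatorname{Av}w_t}.$$

Set $\tilde\Omega_{lm}=\{\check\omega(e_l+e_m)-\check\omega(e_l-e_m)\}/4$.

**Step 4 (Update, on $I_{2j+1}$).** Put $\tilde\Gamma=\sum_{k=0}^{N-1}\tilde B^k\tilde\Omega(\tilde B')^k$ and $\tilde\Sigma_t=\tilde\Gamma+\tilde D_t$. For each $u=u_i$, use (4) and (6) with $\tilde\omega=u'\tilde\Omega u$ to form

$$\hat S=\operatorname{Av}w_t[S_t]_{1/\delta},\qquad \hat G=\operatorname{Av}w_t[g_t]_M[g_t]_M'.$$

With $\lambda=\kappa_1\delta$, solve

$$\min_{\beta^+=(\omega^+,a^+,b^+)}\ \|a^+\|_1+\|b^+\|_1\quad\text{subject to}\quad\|\hat S-\hat G(\beta^+-\tilde\beta)\|_\infty\le\lambda. \tag{7}$$

The solutions give the new matrices $\tilde A$ and $\tilde B$.

Let $\hat A,\hat B$ be the output of round $J$. One more application of Step 3, on $I_{2J+2}$ with $\delta=\delta_*$, gives $\hat\Omega$.

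**Step 5 (Thresholding).** Put $\tau_T=\kappa_2\sqrt{s\ell/T}$. Set the entries of $\hat\Omega$ of modulus at most $\tau_T$ to zero, and let $\hat C$ be the Cholesky factor of the result, with the same triangular form as $C$. Let $\hat\theta$ collect the entries of $(\hat A,\hat B,\hat C)$, with those of modulus at most $4K^3\tau_T$ set to zero.

Any operation that is undefined, such as an infeasible program, returns zero.

## 4. Properties of the Estimator and Implementation

### 4.1. Sparsity and Rate of Convergence

We begin with four lemmas, all under Conditions 1–3 and for $\delta_*\le\delta\le c$. "With high probability" (w.h.p.) means outside an event of probability at most $e^{-\kappa\ell}$. Here $\kappa$ can be any prescribed constant, at the cost of changing the other constants. Since $\ell\ge\log n\ge1$, any $O(n^2)$ such statements hold simultaneously w.h.p.

An *envelope* is a process of the form

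$$X_t=1+\sum_{k\ge0}\bar\rho^{\,k}\int|v'r_{t-k}|^{2p}\,\mu_k(dv),$$

where the $\mu_k$ are finitely supported, $\mathcal F_{t_\circ}$-measurable probability measures on the Euclidean unit ball. A nonnegative process is *dominated* if it is $\lesssim X_t$ for some envelope.

Nonnegative combinations of dominated processes with total weight $O(1)$ are dominated. By Jensen's inequality, so is $\{\sum_k(v_k'r_{t-k})^2\}^p$ when $\|v_k\|^2\lesssim\bar\rho^{\,k}$. In particular, $|v'r_t|^{2p}$ and $h_t(v)^p$ are dominated when $\|v\|\lesssim1$.

The first lemma takes the place of moment and mixing assumptions on the returns.

**Lemma 1.** *For each dominated process $X_t$, w.h.p.*

$$\sum_{t=t_\circ+1}^{t_\circ+N+1}\min(X_t,N/\ell)\lesssim N.$$

The second supplies the curvature needed for the programs (5) and (7).

**Lemma 2.** *Let $x_{tj}=r_t'P_jr_t+\langle Q_j,\Sigma_t\rangle$ for $j\le d\le2n^2$, where $P_j,Q_j$ are symmetric, $\mathcal F_{t_\circ}$-measurable and of nuclear norm $O(1)$. Put*

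$$\psi(\alpha)=\Big\|\sum_j\alpha_jP_j\Big\|_F+\Big\|\sum_j\alpha_jQ_j\Big\|_F.$$

*The following holds w.h.p., simultaneously for all $(\nu,\alpha)\in\mathbb R^{1+d}$, all $w_t\in\{0,1\}$ with $\operatorname{Av}(1-w_t)\le1/(24K^2)$, and all arrays $\hat x$ with $\max_j\operatorname{Av}|\hat x_{tj}-[x_{tj}]_M|\lesssim\zeta$. If $m=\operatorname{Av}w_t|\nu+\alpha'\hat x_t|$, then*

$$|\nu|\lesssim m+\|\alpha\|_1,\qquad \psi(\alpha)\lesssim m+\zeta\|\alpha\|_1.$$

The last two lemmas describe the pilot estimates and one round of refinement.

**Lemma 3.** *If $s\le c\delta_*^{-\eta/8}$, then w.h.p. the output of Step 2 satisfies $\|\tilde A-A\|_\infty+\|\tilde B-B\|_\infty\lesssim s\delta_*^{\eta/8}$.*

**Lemma 4.** *Let $s\le c\delta^{-\eta/4}$. The following implication holds w.h.p. If the input of Step 3 satisfies $\|\tilde A-A\|_\infty,\|\tilde B-B\|_\infty\le\delta^{1-\eta/4}$, then:*

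(i) *$|\tilde\Omega-\Omega|_\infty\lesssim\delta+\|\tilde A-A\|_{2,\infty}+\|\tilde B-B\|_{2,\infty}$;*

(ii) *the matrices returned by Step 4 have errors $O(\sqrt s\,\delta)$ in $\|\cdot\|_{2,\infty}$ and $O(s\delta)$ in $\|\cdot\|_\infty$.*

Let $\theta^0$ collect the entries of $(A,B,C)$, and let $\mathscr U_0$ be its support.

**Theorem 1.** *Assume Conditions 1–3. The tuning constants and a constant $\kappa_3$ can be chosen, depending only on $K$ and $\rho$, so that the following holds. If*

$$\ell\ge\log n,\qquad T\ge\kappa_3s^{\kappa_3}\ell,$$

*then, with probability at least $1-e^{-\ell}$:*

(i) *(Rate of convergence)*

$$\max\big\{\|\hat A-A\|_{2,\infty},\ \|\hat B-B\|_{2,\infty},\ |\hat\Omega-\Omega|_\infty\big\}\le\tau_T=\kappa_2\sqrt{\frac{s\ell}{T}}.$$

(ii) *(Sparsity) If Condition 4 also holds, then $\hat\theta_{\mathscr U_0^c}=0$ and $\|\hat\theta-\theta^0\|_\infty\le8K^3\tau_T$. In particular, $\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta^0)$ if $\min_{j\in\mathscr U_0}|\theta^0_j|>8K^3\tau_T$.*

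*For the entries of $A$ and $B$, part (ii) holds without Condition 4.*

For bounded $s$ and $\ell=\log n$, the rate is $\sqrt{\log n/T}$. If the nonzero parameters are also bounded away from zero, the support is recovered with probability at least $1-1/n$ for all $3\le n\le e^{c'T}$, where $c'>0$ depends on $K$, $\rho$, $s$ and the smallest signal.

### 4.2. Optimality

**Theorem 2.** *There are absolute constants $K_0,n_0,c_0>0$ with the following property. Let $K\ge K_0$, $\rho\ge1/2$, $n\ge n_0$ and $s\ge2$. Consider the stationary models with Gaussian innovations that satisfy Conditions 1–3.*

(i) *If $s\le\sqrt n$ and $T\ge s^2\log n$, then every estimator $\hat A$ satisfies*

$$\|\hat A-A\|_{2,\infty}\ge c_0\sqrt{s\log n/T}$$

*with probability at least $1/2$ under one of these models.*

(ii) *For any $T$, let $d_T=c_0\min\{1,\sqrt{\log n/T}\}$. Every estimator of the support of $A$ errs with probability at least $1/2$ under one of these models in which all nonzero entries of $A$ and $B$ are at least $d_T$.*

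*Both statements also hold for $B$.*

Thus the row-wise rate in Theorem 1 is minimax optimal for $2\le s\le\sqrt n$, with no extra logarithmic factor. For bounded $s\ge2$, the required signal strength and sample size are also of optimal order.

### 4.3. Implementation and Selection of $\lambda$

Steps 2 and 4 consist of $n(J+1)$ linear programs of size polynomial in $n$ and $T$, and $J$ depends on neither. The other steps take polynomially many elementary operations. No conditional covariance matrix is inverted, and no starting value is needed.

In the last round, $\lambda$ is of order $\sqrt{\ell/T}$. The tuning uses the bounds $K$ and $\rho$. Steps 1–4 do not use $s$, so the rate in Theorem 1(i) adapts to unknown sparsity. Step 5 needs an upper bound on $s$.

## 5. Discussion and Concluding Remarks

Under Conditions 1–3 and the sample-size requirement of Theorem 1, the matrices of a sparse BEKK(1,1) model can be estimated at the rate of a sparse linear regression. Neither the latent covariance matrix nor the heavy tails of the returns changes that rate.

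Several questions remain open. Our proof gives an exponent $\kappa_3$ of order $\eta^{-2}$, which is large and grows near the boundary of stationarity. We have not determined the best exponent, optimized the tuning constants, or studied numerical performance. The conditions exclude $B=0$, singular $A$, and unconditional covariance matrices of unbounded spectral norm. We also do not know whether the PQML estimator itself attains the rate of Theorem 1.

## Appendix A. Proofs of Propositions, Lemmas, and Theorems

### Appendix A.1. Proof of Proposition 1

Substitute $a=\tilde a+\Delta_a$ and $b=\tilde b+\Delta_b$ in (3). This gives

$$E_tf_t=g_t'\Delta+\tilde b'\Xi_t\tilde b+R_t.$$

Moreover, $E_{t-1}f_t^\circ=\tilde b'\Xi_t\tilde b$ and $E_{t-1}g_t-g_t^\circ=(0,2\Xi_t\tilde a,0)$. The identity follows because $g_t$ is $\mathcal F_t$-measurable and $g_t^\circ$ is $\mathcal F_{t-1}$-measurable. □

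### Appendix A.2. Proof of Lemma 1

It suffices to treat an envelope. For $\|v\|\le1$, define the $\mathcal F_t$-measurable variable

$$L_t=1+\sum_{j\ge0}\bar\rho^{\,-j}v'\mathcal T^j(\Sigma_{t+1})v\lesssim1+\|\Sigma_{t+1}\|.$$

Since $E_t\Sigma_{t+2}=\Omega+\mathcal T(\Sigma_{t+1})$, Condition 1 gives $E_tL_{t+1}\le\bar\rho L_t+O(1)$.

Given $\mathcal F_t$, the variable $L_{t+1}$ is a nonnegative constant plus a sum of squares of linear forms in $r_{t+1}$. Minkowski's inequality and Condition 3 give $E_tL_{t+1}^2\le K(E_tL_{t+1})^2$. Put $\sigma=\bar\rho^{1/4}$. The choice of $\eta$ ensures $K^\eta\bar\rho^{\,p}<\sigma^2$. By Hölder's inequality,

$$E_tL_{t+1}^p\le(E_tL_{t+1})^{1-\eta}(E_tL_{t+1}^2)^\eta\le K^\eta\{\bar\rho L_t+O(1)\}^p\le\sigma^2L_t^p+O(1).$$

Also, $E_t|v'r_{t+1}|^{2p}\le KL_t^p$. Hence

$$V_t^{(k)}(v)=\sum_{j=0}^k\sigma^j|v'r_{t-j}|^{2p}+\frac{K}{\sigma-\sigma^2}L_t^p$$

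satisfies $E_tV_{t+1}^{(k)}\le\sigma V_t^{(k)}+O(1)$. Define

$$V_t=\sum_{k\ge0}(\bar\rho/\sigma)^k\int V_t^{(k)}\,d\mu_k.$$

Then $X_t\le1+V_t$, and $E_tV_{t+1}\le\sigma V_t+K_1$ for $t\ge t_\circ$, where $K_1=O(1)$.

Let $H=N/\ell\ge1$. Since $V/(H+V)\ge\min(V,H)/(2H)$ for $V\ge0$,

$$E_t(H+V_{t+1})\le(H+V_t)\exp\Big\{\frac{K_1}H-\frac{1-\sigma}{2H}\min(V_t,H)\Big\}.$$

Iterating this inequality yields

$$E_{t_\circ}\exp\Big\{\sum_{t=t_\circ}^{t_\circ+N+1}\Big(\frac{1-\sigma}{2H}\min(V_t,H)-\frac{K_1}H\Big)\Big\}\le1+V_{t_\circ}.$$

Whatever the measures $\mu_k$ are,

$$V_{t_\circ}^{1/p}\lesssim1+\operatorname{tr}\Sigma_{t_\circ+1}+\sum_{j\ge0}\sigma^{j/p}\|r_{t_\circ-j}\|^2.$$

The right side has mean $O(n)$, so $\log(1+V_{t_\circ})\lesssim\ell$ w.h.p. The conditional Markov inequality now gives $\sum_t\min(V_t,H)\lesssim N+H\ell=2N$ w.h.p. □

### Appendix A.3. Proof of Lemma 2

*A fixed direction.* Fix $(\nu,\alpha)$, and write $P=\sum_j\alpha_jP_j$ and $Q=\sum_j\alpha_jQ_j$. Recall that $\Sigma_t\succeq I/K$. By Condition 3, with conditional probability at least $1/K$ given $\mathcal F_{t-1}$,

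$$|\nu+\alpha'x_t|\gtrsim|\nu+\langle P+Q,\Sigma_t\rangle|+\|P\|_F.$$

By (1), the variable $\nu+\langle P+Q,\Sigma_t\rangle$ equals $r_{t-1}'A'(P+Q)Ar_{t-1}$ plus an $\mathcal F_{t-2}$-measurable term. Conditions 2(iii) and 3 show that its modulus is $\gtrsim\|P+Q\|_F$ with conditional probability at least $1/K$ given $\mathcal F_{t-2}$. Therefore, for $t\ge t_\circ+2$,

$$P_{t-2}\big(|\nu+\alpha'x_t|\ge c\,\psi(\alpha)\big)\ge K^{-2}.$$

Apply the Azuma–Hoeffding inequality at every second date. Outside an event of probability $e^{-cN}$,

$$\operatorname{Av}\mathbf 1\{|\nu+\alpha'x_t|\ge c\,\psi(\alpha)\}\ge1/(6K^2). \tag{A1}$$

*A finite family.* Let $\mathcal N$ be the set of averages of $M$ signed coordinate vectors of $\mathbb R^{1+d}$. Then $\log|\mathcal N|\lesssim M\ell$, while $N\ge M^8\ell$. Thus (A1) holds w.h.p. throughout $\mathcal N$.

By spectral decomposition, each $|x_{tj}|^p$ is dominated. Write $\bar x_t=[x_t]_M$. Lemma 1 gives, w.h.p. for all $j$,

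$$\operatorname{Av}|\bar x_{tj}|^p\lesssim1,\qquad \operatorname{Av}\mathbf 1\{|x_{tj}|>M\}\lesssim M^{-p}. \tag{A2}$$

An element of $\mathcal N$ involves at most $M$ coordinates, so truncation affects it on a fraction $O(M^{-\eta})$ of the dates. Removing these dates and those with $w_t=0$ from (A1), we obtain

$$\operatorname{Av}w_t|\nu+\alpha'\bar x_t|\gtrsim\psi(\alpha)\qquad\text{for }(\nu,\alpha)\in\mathcal N. \tag{A3}$$

*All directions.* Fix a sample on which (A2) and (A3) hold, and let $|\nu|+\|\alpha\|_1=1$. Draw $M$ independent signed coordinate vectors, with probabilities and signs given by the entries of $(\nu,\alpha)$. Their average $(\nu^*,\alpha^*)$ lies in $\mathcal N$ and has mean $(\nu,\alpha)$. Write $E^*$ for expectation over these draws.

For independent centered variables and $1\le p\le2$, one has $E|\sum_iZ_i|^p\le2\sum_iE|Z_i|^p$ (von Bahr and Esseen 1965). With (A2), this gives

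$$\operatorname{Av}E^*|\nu^*-\nu+(\alpha^*-\alpha)'\bar x_t|\lesssim M^{-\eta/p}\le\zeta.$$

By convexity, $E^*\psi(\alpha^*)\ge\psi(\alpha)$. Average (A3) over the draws, replace $\bar x$ by $\hat x$, and use homogeneity. For every $(\nu,\alpha)$, we get

$$\psi(\alpha)\lesssim m+\zeta(|\nu|+\|\alpha\|_1).$$

Finally, $\operatorname{Av}w_t\ge1/2$ and $\operatorname{Av}|\hat x_{tj}|\lesssim1$ give $|\nu|\lesssim m+\|\alpha\|_1$. Both claims follow. □

### Appendix A.4. Proof of Lemma 3

*The forecasts.* In this part, averages run over the $N+1$ forecast dates. Fix $v$ from Step 1. Write $h_t=h_t(v)$, $\hat h_t=\hat h_t(v)$ and $\phi_k=\Phi_k'v$, so that $\|\phi_k\|_1\lesssim\rho^k$. Define

$$h_t^*=v'\Gamma v+\sum_{k=1}^M\big(\phi_k'[r_{t-k}]_{\sqrt M}\big)^2,\qquad m_t=E_{t-1}[(v'r_t)^2]_M.$$

For $R$ large enough, $h_t^*=\vartheta_*'z_t$ with $\|\vartheta_*\|_1\le R$.

The process $X_t=1+\sum_{k,l}|\phi_{kl}||r_{l,t-k}|^{2p}$ is dominated, and $h_t^p\lesssim X_t$. For real $x,y$,

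$$\big|xy-[x]_{\sqrt M}[y]_{\sqrt M}\big|\le M^{-\eta}(|x|^{2p}+|y|^{2p}).$$

Together with (2), this gives $|h_t^*-h_t|\lesssim(M^{-\eta}+\rho^M)X_t$. Likewise, $|m_t-h_t|+|[h_t]_M-h_t|\lesssim M^{-\eta}X_t$. The variables $h_t^*$, $m_t$ and $[h_t]_M$ are nonnegative and $O(M)$. Their pairwise differences are therefore $\lesssim M^{-\eta}\min(X_t,M^p)$. By Lemma 1, w.h.p.

$$\operatorname{Av}\big(|h_t^*-[h_t]_M|+|m_t-[h_t]_M|\big)\lesssim\zeta^2,\qquad \operatorname{Av}(h_t^*+m_t)\lesssim1. \tag{A4}$$

Over $N+1$ rounds, exponential weights with learning rate $\mu$ and losses in $[-L,L]$ have regret at most $\mu^{-1}\log|\mathcal V|+\mu L^2(N+1)/2$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). In Step 1, we have $\mu=M^{-5}$, $L\lesssim M^2$, $\log|\mathcal V|\lesssim M\ell$ and $N\ge M^8\ell$. The losses are linear in $\vartheta$, and $\vartheta_*$ lies in the convex hull of $\mathcal V$. Hence

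$$\operatorname{Av}\frac{(\hat h_t-[(v'r_t)^2]_M)(\hat h_t-h_t^*)}{1+|\hat h_t|}\lesssim M^{-1}.$$

Replacing $[(v'r_t)^2]_M$ by $m_t$ changes the summands by martingale differences of size $O(M^2)$. By the Azuma–Hoeffding inequality, the average changes by $O(M^2\delta_*)=O(M^{-2})$ w.h.p.

Let $D_t$ be the distance from $\hat h_t$ to the interval with endpoints $m_t$ and $h_t^*$. Both endpoints are nonnegative. Considering separately the cases in which $\hat h_t$ lies inside and outside this interval gives

$$\frac{D_t^2}{1+|\hat h_t|}\le\frac{(\hat h_t-m_t)(\hat h_t-h_t^*)}{1+|\hat h_t|}+|m_t-h_t^*|.$$

The average of the right side is $\lesssim\zeta^2$. Since $|\hat h_t|\le D_t+m_t+h_t^*$, the Cauchy–Schwarz inequality gives $(\operatorname{Av}D_t)^2\lesssim\zeta^2(1+\operatorname{Av}D_t)$. Thus $\operatorname{Av}D_t\lesssim\zeta$. With (A4), we obtain w.h.p., for all $v$, $l$ and $m$,

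$$\operatorname{Av}|\hat h_t(v)-[h_t(v)]_M|\lesssim\zeta,\qquad \operatorname{Av}|\hat\Sigma_{lm,t}-[\Sigma_{lm,t}]_M|\lesssim\zeta. \tag{A5}$$

For the second bound, polarization is exact unless one of $h_t(e_l\pm e_m)$ exceeds $M$. This happens on a fraction $O(M^{-p})$ of the dates and costs $O(M)$ on each.

*The linear program.* Evaluate (5) at $(\omega,aa',bb')$. We have $|aa'|_1+|bb'|_1\lesssim1$. By (A5), up to an average error $O(\zeta)$, the residual equals

$$[h_{t+1}(u)]_M-\omega-\langle aa',[r_tr_t']_M\rangle-\langle bb',[\Sigma_t]_M\rangle.$$

This quantity is $O(M)$. By (3), it vanishes unless $M$ is exceeded by $h_{t+1}(u)$, by some $r_{l,t}^2$ with $a_l\ne0$, or by some $\Sigma_{ll,t}$ with $b_l\ne0$. Lemma 1 bounds its average modulus by $O(sM^{-\eta})=O(\zeta)$. The true value is therefore feasible for $\kappa_0$ large enough.

Let $\alpha$ collect the entries of $P-aa'$ and $Q-bb'$ for a solution of (5). The true matrices have a joint support $\mathcal S$ of size at most $8s^2$. Minimality gives

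$$\|\alpha\|_1\le2\|\alpha_{\mathcal S}\|_1\lesssim s\|\alpha\|.$$

Apply Lemma 2 to the features $r_{l,t}r_{m,t}$ and $\Sigma_{lm,t}$, with $w_t=1$ and $\hat x_t=([r_tr_t']_M,\hat\Sigma_t)$. Symmetry gives $\psi(\alpha)\ge\|\alpha\|$. Since both the solution and the true value are feasible, we get $\|\alpha\|\lesssim\zeta+s\zeta\|\alpha\|$.

As $s\zeta$ is small, $\|\alpha\|\lesssim\zeta$ and $\|\alpha\|_1\lesssim s\zeta$. Because $a_1,b_1\ge1$, the normalized first columns in Step 2 have $L_1$ errors $O(s\zeta)$. Finally, $\zeta\lesssim\delta_*^{\eta/8}$. □

### Appendix A.5. Proof of Lemma 4

Put $\gamma=\delta^{1-\eta/4}$. The inputs of each step are known before its block begins. We may therefore replace them by the true values whenever they violate the required error bounds, and assume that these bounds hold surely.

*A martingale inequality.* If $Z_t$ is $\mathcal F_{t+1}$-measurable and $|Z_t|\lesssim1/\delta$, then w.h.p.

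$$|\operatorname{Av}Z_t|\lesssim\operatorname{Av}|E_{t-1}Z_t|+\delta\big(1+\operatorname{Av}E_{t-1}Z_t^2\big). \tag{A6}$$

To see this, take $\mu=\pm c\delta$ so that $|\mu Z_t|\le1$, and use $e^x\le1+x+x^2$ for $|x|\le1$. With the sum taken over dates of one parity,

$$E\exp\sum_t\big(\mu Z_t-\mu E_{t-1}Z_t-\mu^2E_{t-1}Z_t^2\big)\le1.$$

Markov's inequality and $\ell/(N\delta)\le\delta$ give (A6).

*The filter.* Expanding $(B+(\tilde B-B))^k$ gives

$$\|\tilde B^k-B^k\|_\infty\le K\{(\rho+K\gamma)^k-\rho^k\}\lesssim\gamma\bar\rho^{\,k}.$$

For $k\ge N$, we have $\rho^k\lesssim N^{-1/2}\bar\rho^{\,k}\le\gamma\bar\rho^{\,k}$. Hence $\|\tilde\Phi_k-\Phi_k\|_\infty\lesssim\gamma\bar\rho^{\,k}$ for all $k$.

Define the sequences $U_t(v)=(v'\Phi_kr_{t-k})_{k\ge1}$ and $\tilde U_t(v)=(v'\tilde\Phi_kr_{t-k})_{k\ge1}$, and put

$$y_t(v)^2=1+\|U_t(v)\|^2+\gamma^{-2}\|\tilde U_t(v)-U_t(v)\|^2.$$

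If $v$ is $\mathcal F_{t_\circ}$-measurable and $\|v\|_1\lesssim1$, then $y_t(v)^{2p}$ is dominated.

Fix a portfolio $u$ and an asset $l$. We have $\|\Delta_a\|_1+\|\Delta_b\|_1\lesssim\gamma$. With the convention $0/0=0$, define $Y_t\ge1$ by

$$Y_t^{2p}=\sum_{v\in\{\tilde a,\tilde b,\Delta_a/\gamma,\Delta_b/\gamma,e_l\}}y_t(v)^{2p}+\sum_{k=1}^n\frac{|\Delta_{a,k}|+|\Delta_{b,k}|}{\gamma}\,y_t(e_k)^{2p}+\sum_{v\in\{\Delta_a,\Delta_b\}}h_t\Big(\frac v{\|v\|}\Big)^p.$$

This process is $\mathcal F_{t-1}$-measurable and dominated. Call $t$ *regular* if $Y_t^p\le1/\delta$, and let $\chi_t$ be the indicator of this event. Since $\delta^{-2}\le N/\ell$, Lemma 1 gives, w.h.p.,

$$\operatorname{Av}\chi_tY_t^{2p}\lesssim1,\qquad \operatorname{Av}(1-\chi_t)\lesssim\delta^2. \tag{A7}$$

If $w_t=0$, then $Y_t^2\gtrsim W$. The constants in (A7) do not depend on $W$. We may thus fix $W$ so large that $\operatorname{Av}(1-w_t)\le1/(24K^2)$ for all small $\delta$.

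We have $\gamma\le\delta^{1/p}$ and $1<p\le3/2$. At regular dates, it follows that

$$\gamma Y_t\le1,\qquad \gamma^2Y_t^3\le\delta^{(2p-1)/p}Y_t^{2p}\le\delta Y_t^{2p}. \tag{A8}$$

When $\chi_tw_t=1$, we have $\|\tilde U_t(v)\|\le\sqrt W$ and $\|U_t(v)\|\le\sqrt W+1$ for $v=\tilde a,\tilde b$. Consequently,

$$h_t(\Delta_a)+h_t(\Delta_b)\lesssim\gamma^2Y_t^2,\qquad h_t(\tilde a)+h_t(\tilde b)+h_t(a)+h_t(b)\lesssim1. \tag{A9}$$

By (3) and Condition 3, the variables $(u'r_{t+1})^2$, $(\tilde a'r_t)^2$ and $(\tilde b'r_t)^2$ then have bounded $L^4$ norms given $\mathcal F_{t-1}$.

*Proof of (i).* Let $F_t=(u'r_{t+1})^2-(\tilde a'r_t)^2-(\tilde b'r_t)^2$. When $\chi_tw_t=1$, the Cauchy–Schwarz inequality and (A9) give

$$|E_{t-1}F_t-\omega|=|h_t(a)-h_t(\tilde a)+h_t(b)-h_t(\tilde b)|\lesssim(\|\Delta_a\|+\|\Delta_b\|)Y_t.$$

Truncation changes the conditional mean by at most $\delta E_{t-1}F_t^2\lesssim\delta$. Apply (A6) to $Z_t=\chi_tw_t([F_t]_{1/\delta}-\omega)$ and use (A7). The irregular dates contribute $O(\delta^2/\delta)=O(\delta)$. Since $\operatorname{Av}w_t\ge1/2$, we obtain

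$$|\check\omega(u)-\omega|\lesssim\delta+\|\Delta_a\|+\|\Delta_b\|.$$

Polarization proves (i).

*Proof of (ii): feasibility.* By (i), $|\tilde\Omega-\Omega|_\infty\lesssim\gamma$. Hence $|\tilde\Gamma-\Gamma|_\infty\lesssim\gamma$ and $\|\Delta\|_1\lesssim\gamma$. For vectors $v,z$ of bounded $L_1$ norm, representation (2) gives

$$|v'\Xi_tz|\lesssim\gamma\big\{1+y_t(v)\|U_t(z)\|+\|\tilde U_t(v)\|y_t(z)\big\}\lesssim\gamma\,y_t(v)y_t(z). \tag{A10}$$

Let $j$ be the constant coordinate of $g_t$ or one of the two coordinates belonging to asset $l$. Suppose that $\chi_tw_t=1$. Then (A10) yields

$$|\tilde b'\Xi_t\tilde b|\lesssim\gamma Y_t,\qquad |e_l'\Xi_t\tilde a|\lesssim\gamma Y_t^2,\qquad |\Delta_b'\Xi_t\tilde b|\lesssim\gamma^2Y_t^2.$$

The following moment bounds hold given $\mathcal F_{t-1}$, by (A9) and Condition 3:

- The $L^4$ norms of $f_t$ and $f_t^\circ$ are $O(1)$.
- The coordinates of $g_t$ and $g_t^\circ$ belonging to asset $k$ have $L^4$ norm $O(y_t(e_k))$. For those involving $\tilde\Sigma_t$, use $|e_k'\tilde\Sigma_tv|\lesssim1+\|\tilde U_t(e_k)\|\|\tilde U_t(v)\|$ with $v=\tilde a,\tilde b$.
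- The $L^2$ norm of $R_t$ is $O(\gamma^2Y_t^2)$.

It follows that $E_{t-1}S_{tj}^2\lesssim Y_t^2$. Proposition 1 and (A8) give

$$\big|E_{t-1}\big([S_{tj}]_{1/\delta}-g_{tj}g_t'\Delta\big)\big|\lesssim\delta Y_t^2+\gamma^2Y_t^3\lesssim\delta Y_t^{2p}. \tag{A11}$$

Write $\bar g_t=[g_t]_M$. We have $|xy-[x]_M[y]_M|\le M^{-2\eta}(|x|^{2p}+|y|^{2p})$ for real $x,y$. Using the second sum in the definition of $Y_t$, we get

$$E_{t-1}|g_{tj}g_t'\Delta-\bar g_{tj}\bar g_t'\Delta|\lesssim\gamma M^{-2\eta}Y_t^{2p}\lesssim\delta Y_t^{2p}. \tag{A12}$$

At every date, $|\bar g_{tj}\bar g_t'\Delta|\lesssim M^2\gamma\le1$. Now take

$$Z_t=\chi_tw_t\big([S_{tj}]_{1/\delta}-\bar g_{tj}\bar g_t'\Delta\big).$$

By (A11) and (A12), $|E_{t-1}Z_t|\lesssim\delta\chi_tY_t^{2p}$. Also, $E_{t-1}Z_t^2\lesssim\chi_tY_t^2$. Thus (A6) and (A7) give $|\operatorname{Av}Z_t|\lesssim\delta$, and the irregular dates again contribute $O(\delta)$.

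A union bound over portfolios and coordinates shows that $\|\hat S-\hat G\Delta\|_\infty\lesssim\delta$ w.h.p. For $\kappa_1$ large enough, the true value $\beta$ is feasible in (7).

*Proof of (ii): the error bound.* Let $\beta^+$ solve (7), and write $\beta^+-\beta=(\nu,\alpha)$ with $\alpha=(\alpha_a,\alpha_b)$. Since $(a,b)$ has at most $4s$ nonzero entries, minimality gives $\|\alpha\|_1\le4\sqrt s\|\alpha\|$. Put $m=\operatorname{Av}w_t|\bar g_t'(\beta^+-\beta)|$. Feasibility of both points gives

$$m^2\le(\beta^+-\beta)'\hat G(\beta^+-\beta)\le2\lambda(|\nu|+\|\alpha\|_1). \tag{A13}$$

Apply Lemma 2 to the features $2(\tilde a'r_t)r_t$ and $2\Sigma_t\tilde b$, taking for $\hat x_t$ the nonconstant coordinates of $\bar g_t$. By (A10) and (A7), used for each asset $l$, the average error in each coordinate is $O(\gamma+M\delta^2)=O(\zeta)$, as required. Since $\tilde a_1,\tilde b_1\ge1/2$,

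$$\psi(\alpha)=\|\tilde a\alpha_a'+\alpha_a\tilde a'\|_F+\|\tilde b\alpha_b'+\alpha_b\tilde b'\|_F\gtrsim\|\alpha\|.$$

As $\zeta\sqrt s$ is small, Lemma 2 gives $\|\alpha\|\lesssim m$, and then $|\nu|+\|\alpha\|_1\lesssim\sqrt s\,m$. Substitution in (A13) gives $m\lesssim\sqrt s\,\delta$. Hence $\|\alpha\|\lesssim\sqrt s\,\delta$ and $\|\alpha\|_1\lesssim s\delta$. □

### Appendix A.6. Proof of Theorem 1

The definition of $J$ gives $\delta_*^{\eta/8}\le\delta_1\le\delta_*^{\eta/16}$. We also have $\delta_j=\delta_{j+1}^{1-\eta/8}$ and $\delta_J=\delta_*$. Take $\kappa_3\ge256/\eta^2$ sufficiently large. Then $N\asymp T$, and

$$s\le c\,\delta_*^{-\eta^2/128}\le c\,\delta_j^{-\eta/8}\qquad(1\le j\le J)$$

for any prescribed small $c$. All size requirements of Lemmas 1–4 are therefore met.

By Lemma 3, the pilot error in $\|\cdot\|_\infty$ is $O(s\delta_1)$, and hence at most $\delta_1^{1-\eta/4}$. If round $j$ receives an input satisfying the hypothesis of Lemma 4, its output has error $O(s\delta_j)$, and hence at most $\delta_j^{1-\eta/8}$. For $j<J$,

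$$\delta_j^{1-\eta/8}=\delta_{j+1}^{(1-\eta/8)^2}\le\delta_{j+1}^{1-\eta/4}.$$

By induction, Lemma 4 applies in every round and in the final use of Step 3. It bounds the three errors in (i) by $O(\sqrt s\,\delta_*)$. The argument uses $O(n^2)$ events of high probability, so the constants can be chosen to make the total failure probability at most $e^{-\ell}$. This proves (i).

For (ii), let $\mathcal E$ be the thresholded version of $\hat\Omega$ minus $\Omega$. It is symmetric and supported within the support of $\Omega$, and $|\mathcal E|_\infty\le2\tau_T$. By Condition 4, each column of $\Omega$ has at most $s^2$ nonzero entries. After enlarging $\kappa_3$,

$$\|\mathcal E\|\le\|\mathcal E\|_1\le2s^2\tau_T\le1/(2K^2).$$

Thus $\Omega+\mathcal E$ is positive definite and $\hat C$ exists. From $\mathcal E=\hat C'\hat C-C'C$, we get

$$(C')^{-1}\mathcal E\hat C^{-1}=(\hat CC^{-1})'-C\hat C^{-1}. \tag{A14}$$

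The two matrices on the right are triangular with opposite orientations. Their diagonal entries are $x_i$ and $1/x_i$ with $x_i>0$, and $\max(|x_i-1|,|1/x_i-1|)\le|x_i-1/x_i|$. Hence every entry of $(\hat CC^{-1}-I)'$ and of $C\hat C^{-1}-I$ is bounded in modulus by the corresponding entry of (A14).

This gives $\|\hat C^{-1}\|_1\le K+K^2\|\mathcal E\|_1\|\hat C^{-1}\|_1$, so $\|\hat C^{-1}\|_1\le2K$. It then gives $|\hat CC^{-1}-I|_\infty\le2K^2|\mathcal E|_\infty$, and therefore

$$|\hat C-C|_\infty\le|\hat CC^{-1}-I|_\infty\|C\|_1\le4K^3\tau_T.$$

All entries of $(\hat A,\hat B,\hat C)$ thus have error at most $4K^3\tau_T$. Thresholding at this level removes every false positive and at most doubles the bound. Condition 4 was used only for $\hat C$. □

### Appendix A.7. Proof of Theorem 2

All constants in this proof are absolute. Let $x\in\mathbb R^n$ satisfy $x_1=0$ and $\|x\|_1\le1/4$, with at most $s-1$ nonzero entries. For the statements about $A$, take $A=I/4+e_1x'$ and $B=I/4$. For those about $B$, exchange the two matrices. In both cases, set $\Omega=I-BB'$.

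Then $\|A\|,\|B\|,\|A\|_\infty,\|B\|_\infty\le1/2$ and $\|A^{-1}\|\le8$, so Conditions 1 and 2 hold. Moreover, $\Gamma=I$ and

$$\Phi_k=4^{-k}I+c_ke_1x',\qquad 0\le c_k\le k4^{1-k}.$$

We realize the model as a random-coefficient autoregression, a device used for BEKK-ARCH processes by Pedersen and Wintenberger (2018). Let $z_t\sim N(0,I)$ and $\xi_{t,k}\sim N(0,1)$ be independent, and consider

$$r_t=z_t+\sum_{k\ge1}\xi_{t,k}\Phi_kr_{t-k}.$$

Since $\sum_k\|\Phi_k\|^2\le1/3$, iteration converges in $L^2$ to a stationary causal solution. Given the past, $r_t$ is centered Gaussian with covariance (2). It therefore follows (1) with Gaussian innovations. Let $\mathbb P_x$ be the law of $(r_1,\dots,r_T)$.

Let $r_t^0$ be the solution for $x=0$. Coordinates $2,\dots,n$ of $r_t$ and $r_t^0$ agree. The difference $m_t=r_{1,t}-r_{1,t}^0$ satisfies

$$m_t=\sum_{k\ge1}\xi_{t,k}\big(4^{-k}m_{t-k}+c_kx'r_{t-k}^0\big).$$

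Since $E[r_t^0(r_t^0)']=(15/14)I$, we have $Em_t^2\lesssim\|x\|^2$. Also, $m_t$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by all $\xi_{t,k}$ and all $z_{j,t}$ with $j\ge2$.

Given $\mathcal G$, the vector $\mathbf r=(r_{1,t}^0)_{t=1}^T$ is centered Gaussian with a covariance matrix $V$ that does not depend on $x$. Let $D$ be the $T\times T$ unit lower triangular matrix with $D_{t,t-k}=-4^{-k}\xi_{t,k}$. Then $D\mathbf r$ is $(z_{1,t})_{t=1}^T$ plus a presample term that is conditionally independent of it. Hence $DVD'\succeq I$, that is, $V^{-1}\preceq D'D$.

Revealing $\mathcal G$ cannot decrease the Kullback–Leibler divergence. With $\mathbf m=(m_t)_{t=1}^T$, we obtain

$$\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\le\tfrac12E\,\mathbf m'V^{-1}\mathbf m\le\tfrac12E\|D\mathbf m\|^2\lesssim T\|x\|^2. \tag{A15}$$

By Fano's inequality, any rule for identifying $x$ in a finite set $\mathcal X$ has maximal error probability at least

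$$1-\frac{\max_{x\in\mathcal X}\mathrm{KL}(\mathbb P_x\|\mathbb P_0)+\log2}{\log|\mathcal X|}. \tag{A16}$$

For (i), the sparse Varshamov–Gilbert bound (Massart 2007, Lemma 4.10) gives a set of binary vectors of length $n-1$, each with $s-1$ ones. Their pairwise Hamming distances are at least $(s-1)/2$, and the logarithm of their number is $\gtrsim s\log(n/s)\gtrsim s\log n$. Prepend a zero and multiply by $c\sqrt{\log n/T}$ to obtain $\mathcal X$. The assumption $T\ge s^2\log n$ ensures $\|x\|_1\le1/4$.

For small $c$ and large $n_0$, (A15) makes (A16) at least $1/2$. The corresponding matrices are separated by a multiple of $\sqrt{s\log n/T}$ in $\|\cdot\|_{2,\infty}$. Applying (A16) to the rule that selects the matrix nearest to the estimator proves (i).

For (ii), take $\mathcal X=\{d_Te_j:2\le j\le n\}$. The $n-1$ supports are distinct, and (A15) is $O(c_0^2\log n)$. For small $c_0$ and large $n_0$, (A16) is again at least $1/2$. □
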